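\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Sparsity versus Conditioning in Minimal-Rank Augmentation of Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonsingular saddle-point matrix with $m$ constraints and a positive semidefinite leading block $A$ of nullity $k$, $0<k<m$, has an ideal preconditioner built on $A+B^TWB$, where the weight $W$ has rank exactly $k$. We study how well conditioned this block can be when $W$ is sparse. Relative to a natural condition measure of the data, a permuted block diagonal weight with blocks of order at most $d$, $2\le d\le m$, can always achieve $O((m/d)\log^2m)$, and blocks of order two achieve $O(m)$. On some systems no such weight does better than $m/(2d)$. For $k\le m/2$, we show that allowing arbitrary patterns with $d$ nonzeros per row still leaves a worst case of $\Omega(m/(d\log m))$.
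\end{abstract}

\section{Introduction}
\label{sec:intro}
Let
\[
\sK=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}
\]
be nonsingular, with $A\in\RR^{n\times n}$ symmetric positive semidefinite, $B\in\RR^{m\times n}$ and $m<n$. Throughout, $A$ has nullity $k$ with $0<k<m$. We call a symmetric positive semidefinite $W\in\RR^{m\times m}$ an \emph{admissible weight} if it has rank $k$ and
\[
A_W=A+B^TWB
\]
is positive definite. No weight of lower rank can make $A_W$ nonsingular.

Bradley and Greif \cite{bg22}, building on \cite{b18,ggv05}, proved that for every admissible weight the preconditioner $\diag(A_W,BA_W^{-1}B^T)$ leaves just the four eigenvalues $\pm1$ and $(1\pm\sqrt5)/2$. To use this result, one needs a weight that is sparse and that keeps $A_W$ well conditioned. They work with diagonal weights whose entries are zeros and ones, which amounts to selecting rows of $B$. They report that ill-conditioning sometimes forces them to give up minimal rank, and they leave the design of better weights open. Estrin and Greif \cite{eg16} studied the effect of the weight on conditioning for $k=m$, where the rank requirement is no restriction.

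To separate the effect of the weight from that of the data, let $\mu$ be the smallest positive eigenvalue of $A$, let $\sigma$ be the minimum of $\|Bx\|$ over unit vectors $x\in\ker(A)$, and put
\[
\chi=\frac{\|A\|}{\mu}\cdot\frac{\|B\|^2}{\sigma^2}.
\]
Norms are spectral norms unless marked otherwise, and $\kappa$ denotes the spectral condition number. A dense admissible weight can always achieve $\kappa(A_W)\le6\chi$ (Lemma \ref{lem:angle}). Any further growth is therefore due to sparsity.

For diagonal weights, the question is one of submatrix selection. The maximum-volume bound \cite{gtz97,ge96,hp92} gives $\kappa(A_W)\le6\chi(1+k(m-k))$. A conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin \cite{gtz97} would replace $1+k(m-k)$ by $m$. It was recently proved for $k=2$ \cite{sp26}; see \cite{piv27} for further progress. When $k$ is near $m/2$, we know of no published bound with an exponent of $m$ below two. Much better bounds are available if more than $k$ rows are selected \cite{ab13,bss12}, but the weight is then no longer admissible.

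{\bf Contribution of this paper.}
We call a matrix \emph{$d$-block} if a symmetric permutation makes it block diagonal with blocks of order at most $d$. The permutation may depend on $\sK$. Write $L=1+\ln m$. We prove the following.
\begin{itemize}
\item For $2\le d\le m$, every system has an admissible $d$-block weight with $\kappa(A_W)\le C\chi\min\{m,(m/d)L^2\}$, where $C$ is an absolute constant (Theorem \ref{thm:upper}).
\item For every $k$, there is a system with $\chi=1$ on which all admissible $d$-block weights give $\kappa(A_W)\ge m/(2d)$ (Proposition \ref{prop:lowerblock}).
\item For every $k$, there is a system with $\chi=1$ on which all admissible weights with at most $d$ nonzeros per row give $\kappa(A_W)\ge(m-k)/(80dL)$ (Theorem \ref{thm:lower}).
\end{itemize}
Thus, for $k\le m/2$ and $d\ge2$, the worst-case price of having $d$ nonzeros per row is $m/d$ up to logarithmic factors, and block diagonal weights attain it. For blocks of any fixed order $d\ge2$, the price is exactly of order $m$. Our upper bounds do not cover $d=1$.

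{\bf Outline.} Section \ref{sec:background} reduces the problem to one about angles between subspaces and collects the tools we need. We construct the weights in Section \ref{sec:weights}, prove the lower bounds in Section \ref{sec:lower}, and discuss what remains open in Section \ref{sec:conclusions}.

\section{Mathematical background}
\label{sec:background}

\subsection{Augmentation and principal angles}
Let $\Pi_X$ denote the orthogonal projector onto a subspace $X$. For $k$-dimensional subspaces $X,E\subset\RR^m$, the cosine of the largest principal angle is
\[
c(X,E)=\min\{\|\Pi_Xy\|:y\in E,\ \|y\|=1\}.
\]
By the CS decomposition, $c(X,E)=c(E,X)=c(X^\perp,E^\perp)$. The subspace relevant to us is $X=B\ker(A)$, which has dimension $k$ because $\sK$ is nonsingular.

\begin{lemma}
\label{lem:angle}
Let $X=B\ker(A)$.
\begin{enumerate}[label={(\roman*)}]
\item If $\dim E=k$ and $c=c(X,E)>0$, then $W=\mu\|B\|^{-2}\Pi_E$ is admissible and $\kappa(A_W)\le6\chi/c^2$.
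\item If $B=[I_m,0]$ and $\ker(A)=X\times\{0\}$, then every admissible $W$ satisfies $\kappa(A_W)\ge c(X,\range(W))^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $x=x_0+x_1$ with $x_0\in\ker(A)$ and $x_1\perp\ker(A)$. Then
\[
x^TA_Wx\ge\mu\left(\|x_1\|^2+\|B\|^{-2}\|\Pi_EBx\|^2\right),
\]
and $c\sigma\|x_0\|\le\|\Pi_EBx_0\|\le\|\Pi_EBx\|+\|B\|\|x_1\|$. Hence
\[
\|x\|^2\le\left(1+\frac{2\|B\|^2}{c^2\sigma^2}\right)\frac{x^TA_Wx}{\mu}\le\frac{3\|B\|^2}{\mu c^2\sigma^2}\,x^TA_Wx.
\]
Since $\|A_W\|\le\|A\|+\mu\le2\|A\|$, the claim follows.

For (ii), let $E=\range(W)$ and take a unit vector $y\in E^\perp$ with $\|\Pi_{X^\perp}y\|=c(X,E)$. For $x=(y,0)$ we have $x^TA_Wx=x^TAx\le\|A\|c(X,E)^2$, whereas $\|A_W\|\ge\|A\|$.
\end{proof}

Every $k$-dimensional $X$ arises in this way. We denote by $\sK_X$ the system with
\[
A=\diag(I_m-\Pi_X,\ I_{n-m}),\qquad B=[I_m,0].
\]
It has $\chi=1$. Its eigenvalues are $\pm1$ and $(1\pm\sqrt5)/2$, so $\kappa(\sK_X)<3$.

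We also record the maximum-volume bound \cite{gtz97,hp92}.

\begin{lemma}
\label{lem:maxvol}
An $m\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose smallest singular value is at least $(1+k(m-k))^{-1/2}$.
\end{lemma}

\subsection{Probabilistic tools}
The first part of the next lemma is a special case of the matrix Chernoff bound \cite[Theorem 1.1]{t12}. The second is the rectangular matrix Freedman inequality \cite[Corollary 1.3]{t11}.

\begin{lemma}
\label{lem:tropp}
\begin{enumerate}[label={(\roman*)}]
\item Let $Z_j$ be independent positive semidefinite matrices of order at most $m$, with $\|Z_j\|\le b$ and $\|\sum_j\EE Z_j\|\le a$. Then $\|\sum_jZ_j\|\le2a+6bL$ except with probability at most $me^{-6L}$.
\item Let $Z_t$ be $d_1\times d_2$ martingale differences with $\|Z_t\|\le b$. Suppose that $\sum_t\EE_{t-1}Z_tZ_t^T$ and $\sum_t\EE_{t-1}Z_t^TZ_t$ have norm at most $V$ almost surely. Then, for $a>0$,
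\[
\PP\Big(\max_t\Big\|\sum_{j\le t}Z_j\Big\|\ge a\Big)\le(d_1+d_2)\exp\left(-\frac{a^2/2}{V+ab/3}\right).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:tail}
Let $E\subset\RR^m$ be a fixed $k$-dimensional subspace and $X$ a uniformly random one. Then $\PP(c(X,E)^2\ge t)\le e^{-tk(m-k)/2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We may assume $t<1$ and, by passing to complements, $k\le m/2$. The squared cosines of the principal angles then have a joint density on $(0,1)^k$ proportional to
\[
\prod_j\lambda_j^{-1/2}(1-\lambda_j)^{(m-2k-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|;
\]
see \cite{j54}. In the integral over $(t,1)^k$, substitute $\lambda_j=t+(1-t)\lambda_j'$ and use $\lambda_j\ge\lambda_j'$ in the factors $\lambda_j^{-1/2}$. This bounds the probability by $1-t$ raised to the power $k+k(m-2k-1)/2+k(k-1)/2=k(m-k)/2$.
\end{proof}

\section{Block diagonal weights of minimal rank}
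\label{sec:weights}

\subsection{Weight derivation}
Put $p=m-k$. Suppose that, after a permutation of the coordinates, $X$ is the row space of $[I_k,T]$ with $T\in\RR^{k\times p}$. We index the rows of $k\times p$ matrices by $l\in\{1,\dots,k\}$ and their columns by $i\in\{k+1,\dots,m\}$. We look for $E$ as the row space of $[I_k,\Gamma]$, which has dimension exactly $k$ for every $\Gamma$. Whenever the inverse exists, define
\[
R(\Gamma)=(I+T\Gamma^T)^{-1}T.
\]
With $R=R(\Gamma)$, we have $I+T(\Gamma+Z)^T=(I+T\Gamma^T)(I+RZ^T)$. Therefore
\begin{equation}
\label{eq:update}
R(\Gamma+Z)=(I+RZ^T)^{-1}R,
\end{equation}
and the left side is defined exactly when the right side is.

\begin{lemma}
\label{lem:graph}
If $\|\Gamma\|\le1$ and $R=R(\Gamma)$ is defined, then $c(X,E)^{-1}\le\sqrt2+2\|R\|$.
\end{lemma}

\begin{proof}
The matrix $\Omega=[I,\Gamma]^T(I+T\Gamma^T)^{-1}[I,T]$ fixes $E$ pointwise and vanishes on $X^\perp$. Thus $y=\Omega\Pi_Xy$ for $y\in E$, and $c(X,E)^{-1}\le\|\Omega\|$. The bound follows from
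\[
(I+T\Gamma^T)^{-1}[I,T]=[I,0]+R\,[-\Gamma^T,I].\qedhere
\]
\end{proof}

Our plan is to find a dense $\Gamma_0$ for which $\|R(\Gamma_0)\|$ is at most a target value $\rho$, and then to exchange it gradually for a sparse matrix. The exchange succeeds if $\Gamma_0$ is well spread over its rows and columns. We arrange this by applying the swap argument of maximum-volume selection \cite{gtz97,ge96} to a regularized determinant. Regularized volumes are also used for sampling in \cite{dw18}.

\begin{lemma}
\label{lem:dense}
Let $\rho\ge2$, and suppose that all $k\times k$ minors of a basis matrix of $X$ are nonzero. The permutation can be chosen so that there is a matrix $R_0$ with the following properties:
\begin{enumerate}[label={(\roman*)}]
\item $R_0=R(\Gamma_0)$ for $\Gamma_0=\rho^{-2}R_0$, and $\|R_0\|\le\rho$;
\item all entries of $R_0$ have absolute value at most $2$;
\item $\alpha\beta\le2\rho^2$, where $\alpha$ and $\beta$ are the largest squared norms of a column and of a row of $R_0$, respectively.
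\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=1/\rho$ and $\theta=1-\eta^2\ge3/4$. Let $y_1,\dots,y_m\in\RR^k$ be the columns of a matrix with row space $X$. Choose a set $S$ of $k$ indices that maximizes
\[
\det\Big(\sum_{j\in S}y_jy_j^T+\eta^2\sum_{j\notin S}y_jy_j^T\Big).
\]
A change of basis multiplies all these determinants by the same positive number. We may therefore put $S$ first and take the matrix to be $[I,T]$. Let $t_i$ be the columns of $T$, and set
\[
M=I+\eta^2TT^T,\quad\alpha_i=t_i^TM^{-1}t_i,\quad\beta_l=e_l^TTT^TM^{-1}e_l,\quad\zeta_{li}=e_l^TM^{-1}t_i.
\]
Swapping $l$ and $i$ adds $\theta(t_it_i^T-e_le_l^T)$ to $M$. Since $1-\theta e_l^TM^{-1}e_l=\eta^2(1+\theta\beta_l)$, this multiplies the determinant by
\[
\eta^2(1+\theta\alpha_i)(1+\theta\beta_l)+\theta^2\zeta_{li}^2.
\]
By maximality this factor is at most one, so
\begin{equation}
\label{eq:swap}
\eta^2\alpha_i\beta_l+\zeta_{li}^2\le\theta^{-2}\le2\qquad\text{for all }l,i.
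\end{equation}

Let $T=\sum_j\tau_ju_jv_j^T$ be a singular value decomposition. Define $R_0=\sum_jr_ju_jv_j^T$, where $r_j\ge0$ solves $r_j(1+\eta^2r_j\tau_j)=\tau_j$. Then $r_j\le\min\{\rho,\tau_j\}$, and (i) follows.

Put $w_j=\tau_j^2/(1+\eta^2\tau_j^2)$, so that $\alpha_i=\sum_jw_jv_j(i)^2$ and $\beta_l=\sum_jw_ju_j(l)^2$. The equation for $r_j$ gives $(1+\eta^2r_j\tau_j)^2=1+\eta^2r_j\tau_j+\eta^2\tau_j^2$, and hence $r_j^2\le w_j$. Thus $\alpha\le\max_i\alpha_i$ and $\beta\le\max_l\beta_l$, and (iii) follows from \eqref{eq:swap}. Finally, $r_j\le\tau_j$ and $r_j^2\le w_j$ give
\[
0\le r_j-\frac{\tau_j}{1+\eta^2\tau_j^2}\le\tau_j\,\frac{(1+\eta^2\tau_j^2)^{1/2}-1}{1+\eta^2\tau_j^2}\le\eta w_j.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:swap}, $|(R_0)_{li}|\le|\zeta_{li}|+\eta\sqrt{\alpha_i\beta_l}\le2$.
\end{proof}

In the next two subsections we remove $\Gamma_0$ in $N$ small steps, while inserting sparse pieces at random so that the expected change in $\Gamma$ is nearly or exactly zero. The integer $N$ is taken large after everything else has been fixed. The constants in $O(N^{-1})$ and $O(N^{-2})$ may depend on the other parameters, but not on $N$ or on the step.

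\subsection{Analysis for blocks of order two}
Here $\Gamma$ must have at most one nonzero in each row and column. We control $\|R\|$ with a barrier function, following the idea of Batson, Spielman, and Srivastava \cite{bss12}. For a $k\times p$ matrix $Z$, let
\[
\widehat Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}.
\]
For $R=R(\Gamma)$ and $\eta>0$ with $\eta\|R\|<1$, define
\[
H=(I-\eta\widehat R)^{-1}\widehat R,\qquad\Phi=\tr H,\qquad\Psi=\tr H^2.
\]
If $R=\sum_jr_ju_jv_j^T$ is a singular value decomposition and now $w_j=\eta r_j^2/(1-\eta^2r_j^2)$, then the blocks of the symmetric matrix $H$ are
\begin{equation}
\label{eq:blocks}
H_{11}=\sum_jw_ju_ju_j^T,\quad H_{22}=\sum_jw_jv_jv_j^T,\quad H_{12}=\sum_jr_j(1+\eta w_j)u_jv_j^T.
\end{equation}
In particular, $\tr H_{11}=\tr H_{22}=\Phi/2\ge0$, and
\begin{equation}
\label{eq:frob}
\|H_{12}\|_F^2=\sum_j\left(w_j/\eta+w_j^2\right)\le\tfrac14(\Phi+1/\eta)^2.
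\end{equation}
Suppose that $(\Gamma,\eta)$ is replaced by $(\Gamma+Z,\eta-\delta)$, and mark the new quantities with a plus sign. By \eqref{eq:update}, $\widehat R_+=(I+\widehat R\widehat Z)^{-1}\widehat R$, so
\begin{equation}
\label{eq:factor}
(I+\widehat R\widehat Z)\big(I-(\eta-\delta)\widehat R_+\big)=(I-\eta\widehat R)\big(I+H(\widehat Z+\delta I)\big).
\end{equation}
Consequently,
\begin{equation}
\label{eq:Hupdate}
H_+=\big(I+H(\widehat Z+\delta I)\big)^{-1}H.
\end{equation}

\begin{lemma}
\label{lem:onestep}
Fix $l$, $i$ and $\phi\in\RR$. Let $a,b,h$ be the $(l,l)$, $(i,i)$ and $(l,i)$ entries of $H$, let $a',b',h'$ be those of $H^2$, and put $q=|h|+\sqrt{ab}$. Add $\phi$ to $\Gamma_{li}$ if $|\phi|q\le1/4$, and otherwise leave $\Gamma$ unchanged. Then $R$ remains defined, $\eta\|R\|<1$ still holds, and the change in $\Phi$ is at most
\[
-2\phi h'+\phi^2\big(6(a'b+ab')+8|hh'|\big).
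\]
\end{lemma}

\begin{proof}
Put $f=a'b+ab'\ge0$. Since $h'^2\le a'b'$, we have $\sqrt{ab}\,|h'|\le f/2$. It therefore suffices to bound the change by
\begin{equation}
\label{eq:suffices}
-2\phi h'+8\phi^2q|h'|+2\phi^2f.
\end{equation}
If $|\phi|q>1/4$, the change is zero and \eqref{eq:suffices} is nonnegative.

Suppose that $|\phi|q\le1/4$, and let $Z=\phi e_le_i^T$. By \eqref{eq:blocks} and $\eta r_j<1$, we have $|h-R_{li}|\le\sqrt{ab}$. Hence $\det(I+RZ^T)=1+\phi R_{li}\ge3/4$, and $R_+$ is defined. Moreover,
\[
\det(I+H\widehat Z)=\Delta_+\Delta_-,\qquad\text{where }\Delta_\pm=1+\phi h\pm\phi\sqrt{ab}\ge3/4.
\]
The same is true with $\phi$ replaced by $t\phi$ for $0\le t\le1$. By \eqref{eq:factor}, $I-\eta\widehat R$ is nonsingular along this path, so it stays positive definite. This proves $\eta\|R_+\|<1$.

The Woodbury formula applied to \eqref{eq:Hupdate} gives
\[
\Phi_+-\Phi=\frac{\phi^2f-2\phi h'(1+\phi h)}{\Delta_+\Delta_-}=\frac{\phi^2f}{\Delta_+\Delta_-}-\phi h'\left(\frac1{\Delta_+}+\frac1{\Delta_-}\right).
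\]
Since $\Delta_+\Delta_-\ge1/2$ and $|1/\Delta_\pm-1|\le\frac43|\phi|q$, this is at most \eqref{eq:suffices}.
\end{proof}

\begin{proposition}
\label{prop:pairs}
Let $\varepsilon=1/512$ and $\rho^2=3500m/\varepsilon$. In the setting of Lemma \ref{lem:dense}, there is a matrix $\Gamma$ with at most one nonzero in each row and column such that $\|\Gamma\|\le1$ and $\|R(\Gamma)\|\le4\rho$.
\end{proposition}

\begin{proof}
Define
\[
\nu=1+\frac{\|R_0\|_F^2}{\rho^2},\qquad\lambda_{li}=\frac{2+576\nu(R_0)_{li}^2}{\rho^2},\qquad\phi_{li}=\frac{(\Gamma_0)_{li}}{\lambda_{li}}.
\]
Then $|\phi_{li}|\le1$ and $\lambda_{li}\phi_{li}^2\le1/(576\nu\rho^2)$. Because $\|R_0\|_F^2\le\min\{p\alpha,k\beta\}$, Lemma \ref{lem:dense} gives
\begin{equation}
\label{eq:spread}
\max\{\alpha,\beta\}\le4m,\qquad\max\{\alpha,\beta\}\,\|R_0\|_F^2\le2m\rho^2.
\end{equation}
Thus $\nu\max\{\alpha,\beta\}\le6m$, and every row sum and column sum of $(\lambda_{li})$ is at most $3500m/\rho^2=\varepsilon$.

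Start from $\Gamma=\Gamma_0$ and $\eta=1/(2\rho)$, and repeat the following $N$ times.
\begin{enumerate}
\item Independently of the past, draw the pair $(l,i)$ with probability $\lambda_{li}/N$, and draw nothing with the remaining probability. If neither $l$ nor $i$ has occurred in an earlier draw, apply Lemma \ref{lem:onestep} with $\phi=\phi_{li}$.
\item Subtract $\Gamma_0/N$ from $\Gamma$ and $1/(4\rho N)$ from $\eta$.
\end{enumerate}
Let $\Gamma'$ be $\Gamma_0$ with all previously drawn rows and columns set to zero. We stop early if one of the conditions
\begin{equation}
\label{eq:stop}
\|\Gamma_0-\Gamma'\|\le\frac1{8\rho},\qquad\Phi\le8\nu\rho
\end{equation}
fails. While they hold, \eqref{eq:blocks}, \eqref{eq:frob} and Lemma \ref{lem:onestep} bound $R$ and $H$ independently of $N$, both before and after operation 1. For large $N$, operation 2 therefore keeps $R$ defined and preserves $\eta\|R\|<1$. If all $N$ steps are completed, only the inserted entries remain and $\eta=1/(4\rho)$, so $\Gamma$ is as required. We show that this has positive probability.

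\textbf{The first condition.} Let $S$ be the sum of $R_0^Te_le_l^TR_0$ over the pairs $(l,i)$ obtained in all $N$ independent draws. Then $\EE S\preceq\varepsilon R_0^TR_0$, and by \eqref{eq:spread},
\[
\EE\|S-\EE S\|_F^2\le\varepsilon\sum_l\|R_0^Te_l\|^4\le2\varepsilon m\rho^2=\frac{\varepsilon^2\rho^4}{1750}.
\]
Except with probability at most $1/1750$, we thus have $\|S\|\le2\varepsilon\rho^2=(\rho/16)^2$. In that case the drawn rows of $R_0$ form a matrix of norm at most $\rho/16$. The same argument applies to the columns. When both bounds hold, the first condition in \eqref{eq:stop} holds at every step.

\textbf{The second condition.} Consider a step that begins with \eqref{eq:stop} satisfied. In the notation of Lemma \ref{lem:onestep}, summing over all pairs and using \eqref{eq:frob} gives
\[
\sum_{l,i}(a'b+ab')=\tfrac12\Phi\Psi,\qquad\sum_{l,i}|hh'|\le\|H_{12}\|_F\|H^2\|_F\le\tfrac12(\Phi+1/\eta)\Psi.
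\]
Since $7\Phi+4/\eta\le72\nu\rho$, the expected change in $\Phi$ from operation 1 is at most
\[
\frac1N\left(-\tr(H^2\widehat{\Gamma'})+\frac{(7\Phi+4/\eta)\Psi}{576\nu\rho^2}\right)\le\frac1N\left(-\tr(H^2\widehat{\Gamma'})+\frac\Psi{8\rho}\right).
\]
Operation 1 changes $H$ only with probability $O(N^{-1})$. By \eqref{eq:Hupdate}, the expected change from operation 2 is therefore
\[
\frac1N\left(\tr(H^2\widehat{\Gamma_0})-\frac\Psi{4\rho}\right)+O(N^{-2}).
\]
The two traces differ by at most $\Psi\|\Gamma_0-\Gamma'\|\le\Psi/(8\rho)$. The total expected change is thus at most $O(N^{-2})$.

Initially $\Phi\le\frac43\nu\rho$, so the expected value of $\Phi$ when the process ends is at most $\frac43\nu\rho+O(N^{-1})$. By Markov's inequality, the second condition stops the process with probability at most $1/6+O(N^{-1})$. The failure probabilities add up to less than one.
\end{proof}

\subsection{Analysis for larger blocks}
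Inserting more individual entries would not give a sparse weight, because a graph of average degree $d$ need not have small components. We instead color the $m$ indices at random and replace a whole column of $\Gamma$ at a time by its part within one color. We follow $R$ as a matrix martingale with a small drift. Kyng and Sachdeva \cite{ks16} analyze sequential sparsification by matrix martingales in a different setting.

\begin{proposition}
\label{prop:blocks}
Let $L\le d\le m$, $g=\lceil55m/d\rceil$ and $\rho^2=C_0gL^2$, where $C_0$ is a sufficiently large absolute constant. In the setting of Lemma \ref{lem:dense}, there are a partition of $\{1,\dots,m\}$ into classes of size at most $d$ and a matrix $\Gamma$ such that $\Gamma_{li}=0$ whenever $l$ and $i$ lie in different classes, $\|\Gamma\|\le1$, and $\|R(\Gamma)\|\le2\rho$.
\end{proposition}

\begin{proof}
Transposing $T$ and $\Gamma$ transposes $R(\Gamma)$, so we may assume $\alpha\le\beta$. Put $v=\max\{1,\sqrt\alpha\}/\rho$, and let $r_i$ denote the columns of $R_0$. By Lemma \ref{lem:dense},
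\[
\rho^{-2}\le v^2\le2/\rho,\qquad\|r_i\|\le\rho v,\qquad\beta\le4/v^2.
\]
Define
\[
u^2=\frac2g+\frac{24L}{\rho^2v^2}\le26L,\qquad\xi=(gu^2+1)v^2\le\frac6\rho+\frac{24gL}{\rho^2}.
\]
We take $C_0\ge212$ so large that $6C_0^{-1/2}+24C_0^{-1}\le1/17000$. Then $\xi L\le1/17000$.

\textbf{The coloring.} Give each of the $m$ indices an independent uniform color $J\in\{1,\dots,g\}$. Let $P_J$ and $Q_J$ be the coordinate projectors onto the row and column indices of color $J$. Some class has more than $d$ members with probability at most $m(em/(gd))^d\le me^{-3d}<0.05$.

Apply Lemma \ref{lem:tropp}(i) to the sums over $l$ that define $R_0^TP_JR_0$ and $r_i^TP_Jr_i$. There are $g(p+1)\le55m^2$ such sums. Except with probability at most $55m^3e^{-6L}<0.05$, we obtain
\begin{equation}
\label{eq:initial}
\|P_JR_0\|\le\rho u,\qquad\|P_Jr_i\|\le\rho uv\qquad\text{for all }J,i.
\end{equation}
Condition on row colors that satisfy \eqref{eq:initial}. The same lemma, applied to sums over $i$, shows that except with probability $0.05$,
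\begin{equation}
\label{eq:tiles}
\|P_JR_0Q_J\|^2\le2\rho^2u^2/g+6L\rho^2u^2v^2\le53L\rho^2/g\qquad\text{for all }J.
\end{equation}

\textbf{The process.} Start from $\Gamma=\Gamma_0$. For $t=0,\dots,N-1$, put $x=1-t/N$ and do the following.
\begin{enumerate}
\item Independently of the colors and of the past, draw column $i$ with probability $1/N$, and draw nothing with probability $1-p/N$. If $i$ is drawn for the first time, reveal its color $J$ and replace column $i$ of $\Gamma$, which equals $x\rho^{-2}r_i$, by $(1+x)g\rho^{-2}P_Jr_i$.
\item Subtract $\rho^{-2}r_i/N$ from each column $i$ that has not yet been drawn.
\end{enumerate}
At the end, the columns never drawn are zero, and $\Gamma$ has the required pattern. If \eqref{eq:tiles} holds, then
\[
\|\Gamma\|^2\le4g^2\rho^{-4}\max_J\|P_JR_0Q_J\|^2\le212gL/\rho^2\le1.
\]

It remains to bound $R=R(\Gamma)$. Let $P$ range over $I_k$ and the nonzero $P_J$, with $u_P=1$ for $I_k$ and $u_P=u$ otherwise. Let $Q$ range over $I_p$ and the vectors $e_i$, with $v_Q=1$ for $I_p$ and $v_Q=v$ otherwise. There are at most $(k+1)(p+1)\le m^2$ pairs $(P,Q)$. Call a state \emph{good} if
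\[
\|PRQ\|\le2\rho u_Pv_Q\qquad\text{for all }P,Q.
\]
By \eqref{eq:initial}, the initial state satisfies these bounds without the factor $2$. We stop at the first state that is not good.

\textbf{One step from a good state.} A first draw of $i$ adds $z_ie_i^T$ to $\Gamma$, where
\[
z_i=\rho^{-2}\big((1+x)gP_J-xI\big)r_i.
\]
In this part, $\EE$ averages over $J$, and sums over $i$ run over the columns not yet drawn. We have
\[
\EE z_i=\rho^{-2}r_i,\qquad\EE z_iz_i^T\preceq8\rho^{-4}\Big(g\sum_JP_Jr_ir_i^TP_J+r_ir_i^T\Big).
\]
We combine these with \eqref{eq:initial}, the bound $\|r_i^TP_JRQ\|\le\|P_Jr_i\|\|P_JRQ\|$, and the mutual orthogonality of the $P_J$. This gives
\begin{align}
\|z_i^TRQ\|&\le4(gu^2+1)vv_Q=4\xi v_Q/v,\label{eq:za}\\
\EE\|z_i^TRQ\|^2&\le32(gu^2+1)v^2v_Q^2=32\xi v_Q^2,\label{eq:zb}\\
\Big\|\sum_i\EE z_iz_i^T\Big\|&\le8(gu^2+1)/\rho^2=8\xi/(\rho v)^2.\label{eq:zc}
\end{align}
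In particular, $\omega_i=z_i^TRe_i$ satisfies $|\omega_i|\le4\xi\le1/2$ and $\EE\omega_i^2\le32\xi v^2$.

Fix $(P,Q)$ and write $\Lambda=\rho u_Pv_Q$. By \eqref{eq:update}, $R$ remains defined after operation 1, and $PRQ$ changes by
\[
D_i=-\frac{(PRe_i)(z_i^TRQ)}{1+\omega_i}.
\]
From \eqref{eq:za}, \eqref{eq:zb} and \eqref{eq:zc}, in that order,
\begin{align*}
\|D_i\|&\le2\cdot2\rho u_Pv\cdot4\xi v_Q/v=16\xi\Lambda,\\
\Big\|\sum_i\EE D_iD_i^T\Big\|&\le4\cdot32\xi v_Q^2\,\|PR\|^2\le512\xi\Lambda^2,\\
\Big\|\sum_i\EE D_i^TD_i\Big\|&\le4(2\rho u_Pv)^2\,\frac{8\xi}{(\rho v)^2}\,\|RQ\|^2\le512\xi\Lambda^2.
\end{align*}
For the mean, let $\Gamma'$ and $Y$ have columns $\rho^{-2}r_i$ and $\EE[\omega_iz_i/(1+\omega_i)]$, respectively, at the indices not yet drawn, and zero columns elsewhere. Then
\[
\sum_i\EE D_i=-PR(\Gamma'-Y)^TRQ.
\]
For a unit vector $y$, the Cauchy--Schwarz inequality and \eqref{eq:zc} give
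\[
\|Y^Ty\|^2\le4\sum_i\EE\omega_i^2\ \EE(z_i^Ty)^2\le(32\xi/\rho)^2.
\]
For large $N$, operation 2 keeps $R$ defined. It changes $PRQ$ by $O(N^{-1})$, and by \eqref{eq:update} the expected change is $N^{-1}PR\,\Gamma'^TRQ+O(N^{-2})$. The terms containing $\Gamma'$ cancel. Hence the conditional mean of the whole step has norm at most $128\xi\Lambda/N+O(N^{-2})$. Its two conditional second moments have norm at most $512\xi\Lambda^2/N+O(N^{-2})$.

\textbf{All steps together.} Split the increments of the stopped process $PRQ$ into conditional means and martingale differences. For large $N$, the norms of the means add up to at most $129\xi\Lambda\le\Lambda/2$. Lemma \ref{lem:tropp}(ii) applies to the differences with $b=17\xi\Lambda$, $V=513\xi\Lambda^2$ and $a=\Lambda/2$. To reach a state that is not good, some $PRQ$ must move by more than $\Lambda$. This has probability at most
\[
m^3\exp\big(-1/(4200\xi)\big)\le m^3e^{-4L}<0.05.
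\]
The four failure probabilities add up to less than one, which completes the proof.
\end{proof}

\subsection{Conditioning of the augmented block}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\sK$ be nonsingular, let $A$ be positive semidefinite with nullity $0<k<m$, and let $2\le d\le m$. Then there is an admissible $d$-block weight $W$, equal to a multiple of an orthogonal projector, such that
\[
\kappa(A_W)\le C\chi\min\left\{m,\ \frac md(1+\ln m)^2\right\}.
\]
\end{theorem}

\begin{proof}
Take $\rho$ as in Proposition \ref{prop:pairs} or, if $d\ge L$, as in Proposition \ref{prop:blocks}. Let $X=B\ker(A)$. Subspaces with all minors nonzero are dense, so we can choose such a subspace $X'$ with $\|\Pi_X-\Pi_{X'}\|\le1/(90\rho)$.

Apply Lemma \ref{lem:dense} and the relevant proposition to $X'$, and let $E$ be the row space of $[I,\Gamma]$. Each row of this matrix is supported in one class of a partition into sets of size at most $d$, so $\Pi_E$ is $d$-block. Lemma \ref{lem:graph} gives $c(X',E)\ge1/(9\rho)$, and hence $c(X,E)\ge1/(10\rho)$. Lemma \ref{lem:angle}(i) now yields a weight with $\kappa(A_W)\le600\chi\rho^2$.

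This proves the first bound for all $d\ge2$ and the second for $d\ge L$. For $d<L$, the first bound implies the second.
\end{proof}

\paragraph{Remark 1} For $d=2$, the augmentation consists of $k$ rank-one terms. Each is formed from one row of $B$ or from a combination of two rows, and no row is used twice. In the language of \cite{gtz97}, every $m\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has norm $O(\sqrt m)$, once Givens rotations have been applied to suitable disjoint pairs of rows.

\section{Lower bounds}
\label{sec:lower}
Both lower bounds use the systems $\sK_X$, for which $\chi=1$ and $\kappa(\sK_X)<3$. They place no restriction on the scaling of the weight or on how it is computed.

\subsection{Block diagonal weights}

\begin{proposition}
\label{prop:lowerblock}
For all $0<k<m<n$ there is a $k$-dimensional $X$ such that, for every $d$, all admissible $d$-block weights for $\sK_X$ satisfy
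\[
\kappa(A_W)\ge\frac{1+\max\{k,m-k\}}d\ge\frac m{2d}.
\]
\end{proposition}

\begin{proof}
Let $X$ be spanned by $e_1,\dots,e_{k-1}$ and $e_k+\dots+e_m$. Suppose that $E$ has dimension $k$ and a $d$-block projector. Then $E$ is a direct sum of subspaces supported on the blocks. For some block, the dimension of this subspace exceeds the number of indices below $k$ in the block. Hence $E$ contains a unit vector $y$ with at most $d$ nonzeros and $y_1=\dots=y_{k-1}=0$. It follows that
\[
c(X,E)^2\le\|\Pi_Xy\|^2=\frac{(\sum_jy_j)^2}{m-k+1}\le\frac d{m-k+1}.
\]
For $k>m/2$, we use instead the orthogonal complement of the corresponding subspace of dimension $m-k$. Since $\Pi_{E^\perp}$ is also $d$-block, this gives $c(X,E)^2\le d/(k+1)$. In both cases we apply Lemma \ref{lem:angle}(ii) with $E=\range(W)$.
\end{proof}

\paragraph{Remark 2} For $k\le m/2$, the example can be made sparse. Replace $I_m-\Pi_X$ by the Laplacian of a bounded-degree expander graph on the indices $k,\dots,m$, padded with zeros. The null space is unchanged, $\chi$ remains bounded, and Lemma \ref{lem:angle}(ii) still applies.

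\subsection{Arbitrary sparsity patterns}
The preceding proof relies on the splitting of $\range(W)$ along the blocks. For general patterns we use a counting argument.

\begin{theorem}
\label{thm:lower}
For all $0<k<m<n$ there is a $k$-dimensional $X$ with the following property. If $W$ is an admissible weight for $\sK_X$ and every $k$ of its columns together contain at most $s$ nonzeros, then
\[
\kappa(A_W)\ge\frac{k(m-k)}{80\,s\,(1+\ln m)}.
\]
In particular, if $W$ has at most $d$ nonzeros per row, then $\kappa(A_W)\ge(m-k)/(80dL)$.
\end{theorem}

\begin{proof}
For each integer $s\ge1$, consider the $m\times k$ matrices of rank $k$ that have at most $s$ nonzeros, all of them integer multiples of $m^{-7}$ in $[-1,1]$. Let $\mathcal E_s$ be the set of their ranges. Then $|\mathcal E_s|\le(3m^9)^s\le e^{9sL}$. By Lemma \ref{lem:tail}, a uniformly random $X$ satisfies
\begin{equation}
\label{eq:far}
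c(X,E')^2<\frac{20sL}{k(m-k)}\qquad\text{for all }s\ge1\text{ and }E'\in\mathcal E_s,
\end{equation}
except with probability at most $\sum_{s\ge1}e^{-sL}<1$. Fix an $X$ that satisfies \eqref{eq:far}.

Let $W$ be as in the statement, and let $E=\range(W)$. We may assume $\kappa(A_W)\le m^2$, since otherwise the bound is immediate. Lemma \ref{lem:angle}(ii) then gives $c:=c(X,E)\ge1/m$.

The nonzero eigenvalues of $W$ lie between the extreme eigenvalues of $A_W$. The upper bound holds because $A$ is semidefinite. The lower bound holds because the quadratic forms of $W$ and $A_W$ agree on the $k$-dimensional space $X$. Write $W=U\Sigma U^T$, where $U$ has $k$ orthonormal columns, and select $k$ rows of $U$ by Lemma \ref{lem:maxvol}. The corresponding columns of $W/\|W\|$ form a matrix $G$ with range $E$ and at most $s$ nonzeros, and
\[
\|G\|\le1,\qquad\sigma_{\min}(G)\ge\frac1{m\,\kappa(A_W)}\ge m^{-3}.
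\]

Round the entries of $G$ toward zero to multiples of $m^{-7}$, and call the result $G'$. Then $\|G-G'\|\le m^{-6}$, so $\|(G-G')x\|\le m^{-3}\|Gx\|$ for every $x$. Therefore $E'=\range(G')$ belongs to $\mathcal E_s$, and
\[
c(X,E')\ge\frac{c-m^{-3}}{1+m^{-3}}\ge\frac c2.
\]
By \eqref{eq:far}, $c^2<80sL/(k(m-k))$, and Lemma \ref{lem:angle}(ii) gives the result. For the last statement, take $s=kd$.
\end{proof}

When $k$ and $m-k$ are both proportional to $m$, the two theorems also determine the total number of nonzeros needed, up to logarithmic factors.

\begin{corollary}
\label{cor:nnz}
Let $6\le\kappa_0\le m$. Every system with $0<k<m$ has an admissible weight with $\kappa(A_W)\le\kappa_0\chi$ and $O(m^2L^2/\kappa_0)$ nonzeros. For each such $k$, there is a system on which every admissible weight with $\kappa(A_W)\le\kappa_0\chi$ has at least $k(m-k)/(80L\kappa_0)$ nonzeros.
\end{corollary}

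\begin{proof}
Take $C\ge2$ in Theorem \ref{thm:upper}, and let $d=\lceil CmL^2/\kappa_0\rceil\ge2$. If $d\le m$, that theorem gives a weight with at most $md$ nonzeros. Otherwise, Lemma \ref{lem:angle}(i) with $E=X$ gives one with at most $m^2<md$ nonzeros. The lower bound is Theorem \ref{thm:lower} with $s$ equal to the number of nonzeros of $W$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusions}
The four-eigenvalue preconditioner of \cite{bg22} requires a weight of minimal rank, and our results measure what this requirement costs when the weight must also be sparse. For $k\le m/2$ and $2\le d\le m$, the best guarantee on $\kappa(A_W)/\chi$ with $d$ nonzeros per row lies between constant multiples of $m/(d\log m)$ and $(m/d)\log^2m$. In particular, for $k=\lfloor m/2\rfloor$, a condition number independent of the problem size can require $\Omega(m^2/\log m)$ nonzeros in the weight, even though $\kappa(\sK)<3$.

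These are worst-case statements about the condition number of $A_W$, and they do not give lower bounds on iteration counts. The constructions use the subspace $B\ker(A)$, their constants are large, and we have not tested them numerically.

Several questions remain. We do not know whether the logarithms in Theorem \ref{thm:upper} can be removed for growing $d$. The hard system in Theorem \ref{thm:lower} has a dense leading block, so sparse systems may allow better bounds for weights that are not block diagonal. Finally, by Lemma \ref{lem:angle}, extending the bound $O(\chi m)$ to diagonal weights is equivalent to proving the conjecture of \cite{gtz97} up to a constant factor.

\end{document}
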